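\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{method}{Method}[section]

\begin{document}

\title{A short proof of full convergence of the inexact steepest descent method for quasi-convex multicriteria optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}
In this paper, we give a short proof of a theorem of Bento, Cruz Neto, Oliveira and Soubeyran on the convergence of the inexact steepest descent method, with Armijo's rule, to a critical Pareto point of a quasi-convex multicriteria function. The proof uses only elementary calculus and two one-line inequalities for the search directions. It needs neither the exact steepest descent direction nor a preliminary theorem on accumulation points, and it covers pseudo-convex functions as well.

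\section{Introduction}

For a smooth real function that has minimizers, the whole sequence produced by the steepest descent method with Armijo's rule converges if the function is convex (Burachik et al.~\cite{BGIS}) or only quasi-convex (Kiwiel and Murty~\cite{KM}). The multicriteria version of the method, which allows relative errors in the directions, is due to Fliege and Svaiter~\cite{FS}. Its full convergence was obtained by Gra\~na Drummond and Svaiter~\cite{GS} for convex functions and, with exact directions, by Bento et al.~\cite{BFO} and Bello Cruz et al.~\cite{BLM} for quasi-convex ones. The inexact quasi-convex case is the main theorem of Bento, Cruz Neto, Oliveira and Soubeyran~\cite[Theorem 5.2]{BCOS}. For later work with constraints or on Riemannian manifolds, see Bello Cruz et al.~\cite{BBBC}, Ferreira et al.~\cite{FLP} and Wang et al.~\cite{WWL}.

As far as we know, the existing proofs follow one plan. Even when restricted to unconstrained problems in $\mathbb{R}^n$, each of \cite{BCOS,BBBC,FLP,WWL} proves or quotes the following:
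\begin{itemize}
\item[a)] the solution of the auxiliary problem defining the exact direction depends continuously on the point, and vanishes precisely at the critical Pareto points;
\item[b)] accumulation points are critical, which is deduced from a) by extracting a convergent subsequence of steplengths and treating separately a positive and a zero limit;
\item[c)] the squared steps are summable, so that the quasi-Fej\'er convergence theorem applies.
\end{itemize}
In the present paper, we prove the theorem of \cite{BCOS}, under the same hypotheses, without appealing to these results. The main observation concerns the scalarization compatibility of the directions, which \cite{BCOS} assumes for the sake of c). This hypothesis also shows that the limit is critical as soon as the computed directions tend to zero. Thus a) disappears, and b) is replaced by one inequality, valid at every iteration. In place of c), we use one monotone real sequence.

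The tools themselves are not new. The monotone sequence is a condensed form of the quasi-Fej\'er argument of \cite{BGIS,KM}, and a telescoped estimate of the same kind appears in \cite[Lemma 3.4]{WWL}. Applying the mean value theorem to the last rejected step is classical (see Bertsekas~\cite[Section 1.2]{Ber}). Bello Cruz and Nghia~\cite[Theorem 4.2]{BN} bound a residual by the variation of the gradient along such a step, for another line search. Finally, \cite[Theorem 15]{FLP} already deals with criticality after convergence, for exact directions and by means of a).

The remaining sections are arranged as follows. In Section~\ref{sec:problem}, the notation is fixed. In Section~\ref{sec:method}, the method is recalled and the two inequalities are derived. In Section~\ref{sec:conv}, the theorem is proved. In Section~\ref{sec:example}, which is not needed for the proof, an example shows that scalarization compatibility cannot be dropped.

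\section{The Multicriteria Problem}\label{sec:problem}

In this section, we recall the problem and its optimality notions.

Put $I:=\{1,\ldots,m\}$. For $a,b\in\mathbb{R}^m$, we write $a\preceq b$ if $a_i\leq b_i$ for all $i\in I$, and $a\prec b$ if $a_i<b_i$ for all $i\in I$. Throughout the paper, the function to be minimized, $F=(f_1,\ldots,f_m):\mathbb{R}^n\to\mathbb{R}^m$, is continuously differentiable, and
\[
JF(x)u:=\left(\langle\nabla f_1(x),u\rangle,\ldots,\langle\nabla f_m(x),u\rangle\right).
\]
We call $x$ a {\it weak optimal Pareto point} if no $z$ satisfies $F(z)\prec F(x)$. We call it a {\it critical Pareto point} if no $u$ satisfies $JF(x)u\prec 0$, that is, if
\begin{equation}\label{eq:crit}
\max_{i\in I}\langle\nabla f_i(x),u\rangle\geq 0,\qquad u\in\mathbb{R}^n.
\end{equation}

\section{The Inexact Steepest Descent Method}\label{sec:method}

In this section, we describe the method studied in \cite{BCOS} and collect the facts about it that will be used. Let
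\[
\alpha(x):=\min_{u\in\mathbb{R}^n}\Big\{\max_{i\in I}\langle\nabla f_i(x),u\rangle+\tfrac12\|u\|^2\Big\},\qquad x\in\mathbb{R}^n.
\]

\begin{definition}\label{def:dir}
Fix $\sigma\in[0,1)$. We say that $v\in\mathbb{R}^n$ is a $\sigma$-approximate steepest descent direction at $x$ if
\begin{equation}\label{eq:approx}
\max_{i\in I}\langle\nabla f_i(x),v\rangle+\tfrac12\|v\|^2\leq(1-\sigma)\alpha(x),
\end{equation}
and that $v$ is scalarization compatible at $x$ if $-v$ is a convex combination of $\nabla f_1(x),\ldots,\nabla f_m(x)$.
\end{definition}

\begin{method}[Inexact steepest descent with Armijo's rule]\label{met}
\hfill

\noindent
{\sc Initialization.} Choose $\beta\in(0,1)$, $\sigma\in[0,1)$ and $x^0\in\mathbb{R}^n$.\\
{\sc Stop criterion.} The process ends as soon as $x^k$ is a critical Pareto point.\\
{\sc Iterative step.} Choose a $\sigma$-approximate steepest descent direction $v^k$ at $x^k$. Let $t_k$ be the largest $t\in\{1,1/2,1/4,\ldots\}$ such that
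\begin{equation}\label{eq:armijo}
F(x^k+tv^k)\preceq F(x^k)+\beta t\,JF(x^k)v^k,
\end{equation}
and put $x^{k+1}:=x^k+t_kv^k$.
\end{method}

The following standing hypothesis of \cite[Section 5.2]{BCOS} is in force unless we say otherwise.

\medskip
\noindent{\bf Assumption 1.} For every $k$, the direction $v^k$ is scalarization compatible at $x^k$.
\medskip

The next lemma is all that the proof needs to know about the directions.

\begin{lemma}\label{lem:two}
At every iteration, the following inequalities hold:
\begin{align}
\langle\nabla f_i(x^k),v^k\rangle&\leq-\tfrac12\|v^k\|^2, && i\in I,\label{eq:A}\\
-\langle v^k,u\rangle&\leq\max_{i\in I}\langle\nabla f_i(x^k),u\rangle, && u\in\mathbb{R}^n.\label{eq:B}
\end{align}
\end{lemma}
\begin{proof}
Taking $u=0$ in the definition of $\alpha$ shows that $\alpha\leq0$, so (\ref{eq:approx}) gives (\ref{eq:A}). By Assumption~1, $-\langle v^k,u\rangle$ is a convex combination of the numbers $\langle\nabla f_i(x^k),u\rangle$, which gives (\ref{eq:B}).
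\end{proof}

\begin{proposition}\label{prop:wd}
If $x^k$ is not a critical Pareto point, then $t_k$ is well defined, $F(x^{k+1})\prec F(x^k)$ and
\begin{equation}\label{eq:dec}
f_i(x^{k+1})+\tfrac{\beta}{2}\|x^{k+1}-x^k\|^2\leq f_i(x^k),\qquad i\in I.
\end{equation}
\end{proposition}
\begin{proof}
We have $v^k\neq0$, since otherwise (\ref{eq:B}) would reduce to (\ref{eq:crit}). By (\ref{eq:A}), each $f_i$ has a negative derivative at $x^k$ along $v^k$. As $\beta<1$, (\ref{eq:armijo}) holds for all small $t>0$, so $t_k$ exists. From (\ref{eq:armijo}), (\ref{eq:A}) and $t_k\leq1$, we get
$f_i(x^k)-f_i(x^{k+1})\geq\frac{\beta}{2}t_k\|v^k\|^2\geq\frac{\beta}{2}\|t_kv^k\|^2>0$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

In this section, we show first that a limit of the iterates must be critical, and then that the limit exists in the quasi-convex case. A finite run of Method~\ref{met} ends at a critical Pareto point by construction, so we consider only infinite sequences $\{x^k\}$.

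\subsection{Criticality of the Limit}

The following result requires no convexity of any kind.

\begin{proposition}\label{prop:limit}
If $\{x^k\}$ converges to $\bar x$, then $\bar x$ is a critical Pareto point of $F$.
\end{proposition}
\begin{proof}
If $t_k<1$, then some coordinate $i$ violates (\ref{eq:armijo}) at $t=2t_k$. By the mean value theorem, there is a point $y^k$ with $\|y^k-x^k\|\leq2\|x^{k+1}-x^k\|$ such that
\[
\langle\nabla f_i(y^k),v^k\rangle=\frac{f_i(x^k+2t_kv^k)-f_i(x^k)}{2t_k}>\beta\langle\nabla f_i(x^k),v^k\rangle.
\]
Subtracting $\langle\nabla f_i(x^k),v^k\rangle$ and using (\ref{eq:A}), we obtain
\[
\langle\nabla f_i(y^k)-\nabla f_i(x^k),v^k\rangle>\tfrac{1-\beta}{2}\|v^k\|^2.
\]
If $t_k=1$, then $v^k=x^{k+1}-x^k$, and we put $y^k:=x^k$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:key}
\|v^k\|\leq\|x^{k+1}-x^k\|+\frac{2}{1-\beta}\max_{i\in I}\|\nabla f_i(y^k)-\nabla f_i(x^k)\|,\qquad k=0,1,\ldots.
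\end{equation}
Both $x^k$ and $y^k$ tend to $\bar x$ and the gradients are continuous, so $v^k\to0$. Letting $k\to+\infty$ in (\ref{eq:B}), with $u$ fixed, gives (\ref{eq:crit}) at $\bar x$.
\end{proof}

\subsection{Full Convergence}

We use the notions of generalized convexity adopted in \cite{BCOS}.

\begin{definition}\label{def:qc}
The function $F$ is
\begin{itemize}
\item[i)] quasi-convex if $f_i(x+t(z-x))\leq\max\{f_i(x),f_i(z)\}$ for all $x,z\in\mathbb{R}^n$, $t\in[0,1]$ and $i\in I$;
\item[ii)] pseudo-convex if $F(z)\prec F(x)$ implies $JF(x)(z-x)\prec0$ for all $x,z\in\mathbb{R}^n$.
\end{itemize}
\end{definition}

In either case,
\begin{equation}\label{eq:Q}
F(z)\prec F(x)\quad\Longrightarrow\quad\max_{i\in I}\langle\nabla f_i(x),z-x\rangle\leq0.
\end{equation}
This is clear in case ii). In case i), divide $f_i(x+t(z-x))-f_i(x)\leq0$ by $t$ and let $t\downarrow0$. We can now prove \cite[Theorem 5.2]{BCOS}.

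\begin{theorem}\label{thm:main}
Let $F$ be quasi-convex or, more generally, satisfy (\ref{eq:Q}). If the set
\[
U:=\{z\in\mathbb{R}^n:\ F(z)\preceq F(x^k),\ k=0,1,\ldots\}
\]
is nonempty, then $\{x^k\}$ converges, and its limit is a critical Pareto point of $F$.
\end{theorem}
\begin{proof}
Let $z\in U$. Since $F(z)\preceq F(x^{k+1})\prec F(x^k)$, combining (\ref{eq:Q}) with (\ref{eq:B}) gives $\langle v^k,x^k-z\rangle\leq0$. Expanding $\|(x^k-z)+t_kv^k\|^2$, we get
\[
\|x^{k+1}-z\|^2\leq\|x^k-z\|^2+\|x^{k+1}-x^k\|^2.
\]
Multiplying by $\beta/2$ and adding (\ref{eq:dec}) with $i=1$, we see that
\[
E_k(z):=f_1(x^k)-f_1(z)+\tfrac{\beta}{2}\|x^k-z\|^2
\]
is nonincreasing in $k$, for every $z\in U$. In particular, $\frac{\beta}{2}\|x^k-z\|^2\leq E_k(z)\leq E_0(z)$, so $\{x^k\}$ is bounded and has an accumulation point $\bar x$.

Since $F$ is continuous and $\{F(x^k)\}$ decreases, $\bar x\in U$. Thus $\{E_k(\bar x)\}$ is nonincreasing, and it tends to zero along any subsequence on which $x^k\to\bar x$. Therefore $\frac{\beta}{2}\|x^k-\bar x\|^2\leq E_k(\bar x)\to0$. By Proposition~\ref{prop:limit}, $\bar x$ is a critical Pareto point.
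\end{proof}

\begin{corollary}\label{cor:pc}
For pseudo-convex $F$ with $U\neq\emptyset$, the iterates converge to a weak optimal Pareto point.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, they converge to a critical Pareto point $\bar x$. A point $z$ with $F(z)\prec F(\bar x)$ would give $JF(\bar x)(z-\bar x)\prec0$, contrary to (\ref{eq:crit}).
\end{proof}

\begin{remark}
This is \cite[Corollary 5.1]{BCOS}, where it is derived from the assertion that pseudo-convex functions are quasi-convex. With Definition~\ref{def:qc}, that assertion fails for $m\geq2$, as $F(t)=(0,\sin t)$ shows. Working with (\ref{eq:Q}) avoids the difficulty.
\end{remark}

\begin{remark}
Although we did not need it, the criticality of all accumulation points \cite[Theorem 5.1]{BCOS} also follows from (\ref{eq:dec}) and (\ref{eq:key}). These two inequalities hold for every infinite run, without Assumption~1 or (\ref{eq:Q}). If $x^{k_s}\to\bar x$, then the monotone sequence $\{f_1(x^k)\}$ converges, so $x^{k+1}-x^k\to0$ by (\ref{eq:dec}), and $v^{k_s}\to0$ by (\ref{eq:key}). In (\ref{eq:approx}), bound $\alpha(x^{k_s})$ from above by the value at a fixed $u$. In the limit, $0\leq\max_{i\in I}\langle\nabla f_i(\bar x),u\rangle+\frac12\|u\|^2$. Replacing $u$ by $\tau u$, dividing by $\tau$ and letting $\tau\downarrow0$ gives (\ref{eq:crit}).
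\end{remark}

\section{The Role of Scalarization Compatibility}\label{sec:example}

In this section, we show that Assumption~1 is required by the theorem itself, even for one criterion and arbitrarily small errors.

\begin{proposition}
There is a continuously differentiable quasi-convex function $f:\mathbb{R}^2\to\mathbb{R}$, attaining its minimum, with the following property. For all $\beta,\sigma\in(0,1)$, Method~\ref{met} without Assumption~1 can generate an unbounded sequence.
\end{proposition}
\begin{proof}
For $k=0,1,\ldots$, put
\[
a_k:=\frac{1}{(k+2)\ln(k+2)},\qquad s_k:=a_k+a_{k+1},\qquad b_k:=\frac{2s_k^2}{a_k-a_{k+1}}.
\]
Then $\sum_k s_k=+\infty$. Also $b_k\to0$, because $s_k^2/(a_ka_{k+1})\to4$ and $1/a_{k+1}-1/a_k\geq\ln(k+3)$. Define $h$ on $[0,+\infty)$ by $h(0)=0$, $h(a_k)=s_k$ and $h(s_k/2)=b_k$, taking it affine on each half of $[a_{k+1},a_k]$ and constant on $[a_0,+\infty)$. This function is continuous and nonnegative. Hence
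\[
f(p,q):=\int_0^{|p|}h(r)\,dr
\]
is continuously differentiable, quasi-convex and minimal at the origin. Moreover,
\begin{equation}\label{eq:area}
\int_{a_{k+1}}^{a_k}h(r)\,dr\geq\tfrac12(a_k-a_{k+1})b_k=s_k^2.
\end{equation}

Take $x^0:=(a_0,0)$ and $v^k:=s_k\left((-1)^{k+1},\sqrt{\sigma}\right)$. Suppose that the first coordinate of $x^k$ is $(-1)^ka_k$. Then $\nabla f(x^k)=((-1)^ks_k,0)\neq0$, $\alpha(x^k)=-s_k^2/2$ and $\langle\nabla f(x^k),v^k\rangle=-s_k^2$, so (\ref{eq:approx}) holds with equality. The first coordinate of $x^k+v^k$ is $(-1)^{k+1}a_{k+1}$, and (\ref{eq:area}) shows that $t_k=1$. By induction, this holds for all $k$. The second coordinate of $x^k$ is therefore $\sqrt{\sigma}\sum_{j<k}s_j$, which tends to $+\infty$.
\end{proof}

\begin{remark}
For $\sigma=0$, the same construction gives a run of the exact method with $\sum_k\|x^{k+1}-x^k\|=+\infty$. Thus Theorem~\ref{thm:main} cannot be proved by bounding the length of the path.
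\end{remark}

\section{Final Remarks}

We have derived the full convergence theorem of \cite{BCOS} from Armijo's rule and the inequalities (\ref{eq:A}) and (\ref{eq:B}). The function $\alpha$ and the tolerance $\sigma$ enter the proof only through the sign of the right-hand side of (\ref{eq:approx}). Consequently, Theorem~\ref{thm:main} and Corollary~\ref{cor:pc} remain true, with the same proofs, when $\sigma$ is replaced by any sequence $\{\sigma_k\}\subset[0,1]$.

\end{document}
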